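# Cube-summable Learning Rates and the Convergence of an Adaptive log-optimal Portfolio Algorithm with Redundant Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive algorithm of Huang and Ye for the log-optimal portfolio is known to converge when distinct portfolios have distinct gains and some power of the learning rates is summable. We ask which powers suffice without the first assumption, when the optimal portfolios may fill a polytope. Let the price relatives be i.i.d. and bounded away from zero and infinity, let the learning rates $\eta(t)\in(0,1]$ be deterministic with infinite sum, and let all initial weights be nonzero. We prove that the iterates converge almost surely whenever $\sum\eta(t)^3<\infty$, with no monotonicity or nondegeneracy assumption. The exponent 3 cannot be raised: in a market of four stocks there are non-monotone learning rates, with every higher power summable, for which the iterates almost surely fail to converge. For nondegenerate markets and nonincreasing rates with $\sum\eta(t)^3=\infty$ and some higher power summable, the iterates approach the solution set of an explicit convex quadratic program.

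**Keywords:** log-optimal portfolio, stochastic approximation, non-isolated optima, implicit regularization.

**AMS Subject Classification:** 62L20, 91G10.

## §1. Introduction

This paper determines which summability conditions on the learning rates keep the algorithm of Huang and Ye [1] convergent when some stocks are redundant.

Let $X=(X_1,\dots,X_m)^T$ be the vector of price relatives of $m$ stocks. A portfolio $p$, with $p_i\ge0$ and $\sum p_i=1$, is log-optimal if it maximizes $\mathsf E\log p^TX$. Given independent samples $x(0),x(1),\dots$ of $X$, Algorithm P of [1] represents the weights as $b_i=w_i^2$ and iterates

$$w_i(t+1)=w_i(t)\big[1+\eta(t)(r_i(t)-1)\big],\qquad r_i(t)=\frac{x_i(t)}{b(t)^Tx(t)}.\tag{1}$$

We consider deterministic learning rates satisfying

$$0<\eta(t)\le1,\qquad \sum\eta(t)=\infty,\tag{2}$$

$$\sum\eta(t)^{1+q/2}<\infty\quad\text{for some }q\ge2.\tag{3}$$

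Theorem 2 of [1] gives almost sure convergence for any such $q$, under two assumptions on the market.

**A1:** There are constants with $0<A\le X_i\le B<\infty$ a.s. for all $i$.

**A2:** Two different portfolios never have almost surely equal gains.

Assumption A2 fails if a fund is traded together with its constituents. It also fails if the samples are drawn from $n$ recorded days, as in the experiment of [1], and $m>n+1$. The iterates may then have a polytope of optimal portfolios along which to wander. For which $q$ does the convergence theorem survive?

The classical argument for convex problems with many minimizers, based on [2], needs $\sum\eta^2<\infty$, that is, $q=2$. Convergence to a single point under a Łojasiewicz inequality is proved in [3] and [4], under conditions which are stronger still when the noise does not die out. A different line of work describes the motion of stochastic gradient methods along a manifold of minimizers, for a small constant step $\eta$ and up to order $\eta^{-2}$ iterations [5], [6]. When the noise covariance is proportional to the Hessian, this motion decreases the trace of the Hessian. Quadratic parametrizations are studied in [7]. These results do not decide almost sure convergence over an infinite horizon. Nor do they say what happens among minimizers with the same trace, which is where our question is decided.

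We show that the answer is exactly $q\le4$. First, under A1 and (2), the condition $\sum\eta^3<\infty$ implies almost sure convergence (Theorem 1). Secondly, for nonincreasing rates satisfying (3) with $\sum\eta^3=\infty$, and under a nondegeneracy assumption, we compute the drift of order $\eta^3$ and prove that it minimizes a convex quadratic function among the optimal portfolios of least trace (Theorem 2). Finally, this drift depends on how the steps are arranged. We use this to destroy convergence with rates that satisfy (3) for every $q>4$ (Theorem 3).

Section 2 rewrites the algorithm in slow and fast coordinates. Section 3 proves the two convergence theorems, and Section 4 treats the market of four stocks.

## §2. Algorithm descriptions

Conditions A1, (2) and (3) are assumed throughout, and A2 is not. The factors in (1) are positive, so $w(t)$ converges if and only if $b(t)$ does. A coordinate which is zero initially stays zero and can be deleted from the market. We therefore assume $b_i(0)>0$ for all $i$.

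We usually omit $t$ and write $\Delta y=y(t+1)-y(t)$. The symbol $\mathsf E$ denotes expectation over $X$ with $b$ fixed, and $\mathsf E_t$ denotes conditional expectation given $x(0),\dots,x(t-1)$. Put

$$T(t)=\sum_{s<t}\eta(s),\qquad \Gamma(t)=\sum_{s<t}\eta(s)^2 .$$

The letters $c,C$ denote positive constants that may change from line to line.

As in Theorem 1 of [1], $\delta=\sum b_i$ stays between two deterministic positive constants. Indeed,

$$\delta(t+1)=(1-\eta)^2\delta+2\eta(1-\eta)+\eta^2\sum b_ir_i^2,\qquad \frac1\delta\le\sum b_ir_i^2\le\frac{B}{A\delta}.$$

Once $\eta\le1/2$, this gives $\delta(t+1)\ge\delta^{1-2\eta}\ge\min(\delta,1)$, and then $\delta(t+1)\le(1-\eta)\delta+C\eta$. Hence the $r_i$ are also bounded above and away from zero.

Let $B_0$ be the set of log-optimal portfolios. They all have the same gain $S^*$ a.s., and $Y_i=X_i/S^*$ satisfies $\mathsf EY_i\le1$, with equality for every stock held by one of them [8]. Let $J=\{i:\mathsf EY_i=1\}$, and let $I\subset J$ be the union of the supports of the optimal portfolios. Then $B_0$ consists of the vectors $p\ge0$ supported in $J$ with $\sum p_iY_i=1$.

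Let $L$ and $L_0$ be the spans of $\{Y_i\}_{i\in J}$ and $\{Y_i\}_{i\in I}$, with inner product $\langle y,z\rangle=\mathsf E[yz]$ and norm $|\cdot|$. Both contain the constant $1$. We denote the orthogonal projections of $L^2$ onto them by $\Pi$ and $\Pi_0$. Define

$$v_i=\mathsf E(Y_i-1)^2,\qquad \kappa_i=\mathsf E(Y_i-1)^3,\qquad Q_p=\sum_i p_i(Y_i-1)^2,$$

and let $B_1$ be the face of $B_0$ on which $v^Tp$ is least. Up to additive and multiplicative constants, $v^Tp$ is the Hessian trace mentioned in §1.

For $p\ge0$, define an operator on $L_0$ by $K_py=\sum_{i\in I}p_i\langle Y_i,y\rangle Y_i$. It may be arbitrarily close to singular. We control it by the following form of the bound of Stewart [9] and Todd [10] on scaled projections.

**Lemma 1** For all $p\ge0$ and $y\in L_0$, we have $\sum_{i\in I}p_i|\langle Y_i,y\rangle|\le C|K_py|$.

**Proof** For each of the finitely many sign patterns $\sigma$ of $(\langle Y_i,y\rangle)_{i\in I}$, fix a vector $y_\sigma$ with that pattern whose nonzero products with the $Y_i$ have modulus at least 1. If $y$ has pattern $\sigma$, the left side is at most $\langle K_py,y_\sigma\rangle$. □

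Let $D(p\|b)=\sum_i(p_i\log(p_i/b_i)-p_i+b_i)$. For any positive vector $b$, let $\hat b$ minimize $D(p\|b)$ over $p\in B_0$. This is the I-projection of Csiszár [11]. Put

$$\xi=\sum_{i\in J}b_iY_i-1\in L,\qquad \beta=\sum_{i\notin J}b_i,\qquad \Phi=D(\hat b\|b)-\beta,\qquad K=K_{\hat b}.$$

**Lemma 2** The following hold with constants depending only on the market.

(i) The support of $\hat b$ is $I$. There is a unique $\psi\in L_0$ such that $b_i=\hat b_ie^{\psi_i}$ for $i\in I$, where $\psi_i=\langle Y_i,\psi\rangle$. Moreover,

$$\Phi=\sum_{i\in I}\hat b_i(e^{\psi_i}-1-\psi_i)+\sum_{j\in J\setminus I}b_j,\qquad \xi=K\psi+O(\Phi).\tag{4}$$

(ii) We have $|\xi|\le C\sum_{i\in J}|b_i-\hat b_i|\le C(\Phi+\sqrt\Phi)$. If $|\xi|$ is small enough, then also $\Phi\le C|\xi|$.

(iii) Multiplying each $b_i$, $i\in J$, by $e^{\langle Y_i,\nu\rangle}$, where $\nu\in L$, leaves $\hat b$ unchanged and adds $\Pi_0\nu$ to $\psi$. Multiplying by arbitrary factors $e^{\rho_i}$ changes $\psi$ and each $\log\hat b_i$, $i\in I$, by $O(\max|\rho_i|)$.

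**Proof** (i) The support is $I$ because $x\log x$ has slope $-\infty$ at 0. The representation of $b_i$ is the Lagrange condition, which is also sufficient for the minimum. Substituting it and using $\sum\hat b_iY_i=1$ gives (4).

(ii) The first assertion follows from $\Phi\ge\sum_{i\in J}(\sqrt{b_i}-\hat b_i^{1/2})^2$. For the second, note that $(b_i)_{i\in J}$ lies in the polytope of vectors $a\ge0$ supported in $J$ with $\sum a_iY_i=1+\xi$. Each vertex $a$ is the coordinate vector of $1+\xi$ in a basis of $L$ chosen among the $Y_i$, $i\in J$. Let $a^0$ be the coordinate vector of $1$ in the same basis, so that $|a-a^0|\le C|\xi|$.

There are finitely many bases. So for small $\xi$ we have $a^0\ge0$, hence $a^0\in B_0$, and $D(a^0\|a)\le C|\xi|$. The joint convexity of $D$ gives $\Phi\le C|\xi|$.

(iii) The first assertion follows from (i). Since $K$ is positive definite on $L_0$, the implicit function theorem shows that $\psi$ is smooth along the path $b_ie^{s\rho_i}$. Differentiating $\sum\hat b_iY_i=1$ gives

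$$\frac{d\psi}{ds}=K^{-1}\sum_{i\in I}\hat b_i\rho_iY_i.\tag{5}$$

By Lemma 1 with $y=K^{-1}z$, the product of this vector with any $z\in L_0$ is at most $C|z|\max|\rho_i|$. The bounds follow. □

We now express one step of the algorithm in these coordinates. Along the iteration $\xi$ is bounded, so $|\xi|^2\le C\Phi$. Let $\{e_\alpha\}$ be an orthonormal basis of $L$, regarded as functions of the price relatives, and put

$$g=\sum_\alpha\frac{e_\alpha(x(t))}{(b^TY)(x(t))}\,e_\alpha-1\in L .$$

Then $g$ is bounded and $r_i-1=\langle Y_i,g\rangle$ a.s. for $i\in J$. Let $P$ be the projection of $L$ onto the constants. Since $b^TY=1+\xi+O(\beta)$,

$$\mathsf E_tg=-\xi+\Pi(\xi^2)+O(|\xi|^3+\beta),\qquad \mathsf E_t[g\otimes g]=\mathrm{Id}-P+O(|\xi|+\beta).\tag{6}$$

By (1),

$$\Delta\log b_i=2\eta(r_i-1)+\rho_i,\qquad \rho_i=-\eta^2(r_i-1)^2+\tfrac23\eta^3(r_i-1)^3+O(\eta^4).\tag{7}$$

Lemma 2(iii) therefore shows that $\psi$ is fast and $\hat b$ is slow:

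$$\Delta\psi=2\eta\,\Pi_0g+O(\eta^2),\qquad \Delta\log\hat b_i=O(\eta^2)\quad(i\in I).\tag{8}$$

Let $N=\{u\in\mathbb R^I:\sum u_iY_i=0\}$ be the space of directions of $B_0$. Let $Z$ be the orthogonal projection of $(\log b_i)_{i\in I}$ onto $N$. The definition of $\hat b$ can be rewritten as

$$\hat b=\arg\max_{p\in B_0}\Big(p^TZ-\sum p_i\log p_i\Big).\tag{9}$$

For $u\in N$ we have $\sum u_i=0$ and $\sum u_ir_i=0$. The first-order term of (7) thus cancels in $u^T\Delta Z$, and $\sum u_i(r_i-1)^2$ is the value of $Q_u/(b^TY)^2$ at $x(t)$. Consequently $\Delta Z=O(\eta^2)$, and

$$\begin{aligned}\mathsf E_t[u^T\Delta Z]={}&-\eta^2\big(v^Tu-2\mathsf E[Q_u\xi]+3\mathsf E[Q_u\xi^2]\big)+\tfrac23\eta^3\kappa^Tu\\&+O(\eta^2|\xi|^3+\eta^2\beta+\eta^3|\xi|+\eta^4).\end{aligned}\tag{10}$$

## §3. Convergence analysis of Algorithm P

We begin with a version of the usual noise estimate of stochastic approximation (see [12]). Let $0<a(t)\le\eta(t)$ be deterministic with $\sum a(t)=\infty$. We call a sequence $e(t)$ *$a$-small* if there are $\epsilon_n\to0$ such that

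$$\Big|\sum_{t=n}^ke(t)\Big|\le\epsilon_n\Big(1+\sum_{t=n}^ka(t)\Big)\quad\text{for all }k\ge n.$$

**Lemma 3** (i) Martingale differences with $|e|\le C\sqrt{a\eta}$ are a.s. $a$-small.

(ii) Let $y\ge0$ and $\Delta y\le-ad+e$, where $e$ is $a$-small and $d(t)$ is bounded below. Suppose that for each $\epsilon>0$ there is $c>0$ such that $d(t)\ge c$ for all large $t$ with $y(t)\ge\epsilon$. Then $y(t)\to0$.

**Proof** (i) Divide time into consecutive blocks with $1\le\sum a\le2$, and let $\sigma_j^2$ be the sum of $a\eta$ over block $j$. Jensen's inequality and (3) give $\sum_j\sigma_j^q\le C\sum_t\eta^{1+q/2}<\infty$. By the maximal form of Azuma's inequality, the probability that a partial sum of $e$ in block $j$ exceeds $\epsilon$ in modulus is at most $2\exp(-c\epsilon^2/\sigma_j^2)\le C_\epsilon\sigma_j^q$. The Borel–Cantelli lemma finishes the proof, since $[n,k]$ meets at most $2+\sum_{t=n}^ka$ blocks.

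(ii) If $n$ is large and $y\ge\epsilon$ on $[n,k]$, then $y(k+1)\le y(n)-\frac c2\sum_{t=n}^ka+\epsilon_n$. Every such stretch therefore ends. The upward increments of $y$ tend to zero, so later stretches begin and remain below $\epsilon+o(1)$. □

**Lemma 4** Almost surely, $\Phi\to0$, $b-\hat b\to0$ and $\sum\eta\beta<\infty$. If $\sum\eta^2=\infty$, then also $\operatorname{dist}(\hat b,B_1)\to0$ a.s.

**Proof** Using $\hat b(t)$ as a competitor at time $t+1$, we get

$$\Delta(\Phi+\beta)\le2\eta\sum_i(b_i-\hat b_i)(r_i-1)+C\eta^2 .$$

The sum is bounded, and its conditional mean is $-d$, where

$$d=\sum_ib_i(1-\mathsf EY_i)+\mathsf E\frac{(b^TY-1)^2}{b^TY}\ge c(\beta+|\xi|^2).$$

By Lemma 2(ii), $\Phi+\beta$ is small when $d$ is small. Lemma 3 with $a=\eta$ gives $\Phi+\beta\to0$, and hence $b-\hat b\to0$.

For $j\notin J$ we now have $\mathsf E_tr_j\to\mathsf EY_j<1$. By (7) and Lemma 3(i), $b_j\le e^{-cT}$ eventually, so $\sum\eta\beta<\infty$. Finally, if $\Gamma\to\infty$, then (10) and Lemma 3(i) with $a=\eta^2$ give $u^TZ/\Gamma\to-v^Tu$ for all $u\in N$. The last assertion follows from (9). □

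By (10), convergence of the iterates now depends on the series $\sum\eta^2|\xi|^2$ and $\sum\eta^2\xi$. Since $|\xi|$ is typically of order $\sqrt\eta$, the second one requires cancellation. We have neither a lower bound for $K$ nor any regularity of $\eta(t)$. The next lemma overcomes this with a Lyapunov function built from the distances to all the sublevel sets of $\Phi$.

**Lemma 5** If $\sum\eta^3<\infty$, then $\sum\eta\Phi^2<\infty$ a.s.

**Proof** For $\nu\in L$, let $U_t(\nu)$ be the value of $\Phi$ at the vector $(b_i(t)e^{\langle Y_i,\nu\rangle})_{i\in J}$. By Lemma 2, $U_t$ is smooth and convex, and its gradient is the value of $\xi$ at the same vector. In particular, $U_t(0)=\Phi$ and $\nabla U_t(0)=\xi$. Put

$$h=2\eta g+(\Delta\psi-2\eta\Pi_0g)=2\eta g+O(\eta^2).$$

Comparing the terms of (4) one by one, with the help of (7) and (8), we find

$$U_{t+1}(\nu)\le e^{C\eta^2}U_t(\nu+h)\quad\text{for all }\nu\in L.\tag{11}$$

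Also, by Taylor's formula,

$$U_t(h)\le\Phi+\langle\xi,h\rangle+C|h|^2\le C(\Phi+\eta^2).\tag{12}$$

Fix a small $\Phi_0>0$ and work on the event $\Phi(t)\le\Phi_0$. By Lemma 2(ii), $|\nabla U_t|\ge cU_t$ on $\{U_t\le\Phi_0\}$. Let $d_s(\nu)$ be the distance from $\nu$ to the closed convex set $\{U_t\le s\}$. Following the steepest descent curve from 0 at unit speed, we obtain

$$d_s(0)\le C\log(\Phi/s),\qquad 0<s\le\Phi.\tag{13}$$

Let $H(d)=d^2/2$ for $d\le1$ and $H(d)=d-1/2$ for $d\ge1$. Define

$$\Psi(t)=\int_0^\infty H(d_s(0))\,ds .$$

By (13), $\Psi\le C\Phi$.

The function $H\circ d_s$ is the Moreau envelope [13] of $d_s$, so its gradient is 1-Lipschitz. At 0 this gradient equals $-\pi_s/\max(1,d_s(0))$, where $\pi_s$ is the point of $\{U_t\le s\}$ nearest to 0. Let $\gamma$ be the integral of these gradients over $s$. They vanish for $s\ge\Phi$, so $|\gamma|\le\Phi$. Convexity gives $\langle\xi,-\pi_s\rangle\ge\Phi-s$. Hence, by (13),

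$$\langle\gamma,\xi\rangle\ge\int_0^\Phi\frac{\Phi-s}{\max(1,d_s(0))}\,ds\ge c\Phi^2.$$

Both $d_s(0)$ and $d_s(h)$ vanish for $s\ge\max(\Phi,U_t(h))$. So (11), a change of variable in $s$, and (12) give

$$\Psi(t+1)\le e^{C\eta^2}\int_0^\infty H(d_s(h))\,ds\le e^{C\eta^2}\big[\Psi+\langle\gamma,h\rangle+C\eta^2(\Phi+\eta^2)\big].$$

Taking expectations and using (6), we get

$$\mathsf E_t\Delta\Psi\le-c\eta\Phi^2+C\eta\Phi|\xi|^2+C(\eta^2\Phi+\eta\beta+\eta^4).\tag{14}$$

It remains to absorb the second term. By (11) and (12), $0\le\Phi(t+1)\le\Phi+2\eta\langle\xi,g\rangle+C\eta^2$. Squaring, and using (6) with $\Phi_0$ small, we obtain

$$\mathsf E_t\Delta(\Phi^2)\le-2\eta\Phi|\xi|^2+C(\eta^2\Phi+\eta\beta+\eta^4).\tag{15}$$

Let $V=\Psi+C_1\Phi^2$ with $C_1$ large. Since $\eta^2\Phi\le\epsilon\eta\Phi^2+\eta^3/\epsilon$ for every $\epsilon>0$, (14) and (15) imply

$$\mathsf E_t\Delta V\le-c\eta\Phi^2+C(\eta^3+\eta\beta).$$

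The Robbins–Siegmund theorem [2] states that if nonnegative adapted sequences satisfy $\mathsf E_t\Delta V\le\alpha-\zeta$, then $\sum\zeta<\infty$ a.s. on $\{\sum\alpha<\infty\}$. Apply it from time $n$, stopping when $\Phi$ first exceeds $\Phi_0$. By Lemma 4, almost surely there is an $n$ for which no stopping occurs. □

For the second series we use a perturbed test function, a standard device [14]. Ours depends on all the future learning rates and is controlled by their maximal function.

**Lemma 6** If $\sum\eta^3<\infty$, then the series $\sum\eta^2\xi$ converges a.s.

**Proof** Lemma 5 and the Cauchy–Schwarz inequality give $\sum\eta^2\Phi<\infty$. By (4), it suffices to treat $\sum\eta^2K\psi$. Let $k_0$ be a constant bounding the eigenvalues of $K$. For $0<k\le k_0$ define

$$f_t(k)=k\sum_{s\ge t}\eta(s)^2e^{-(\Gamma(s)-\Gamma(t))-2k(T(s)-T(t))},\qquad M(t)=\sup_{0<k\le k_0}k\sum_{s\ge t}\eta(s)^2e^{-k(T(s)-T(t))}.$$

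Let $\bar\eta$ be the function equal to $\eta(s)$ on $[T(s),T(s+1))$, and let $\bar\eta^*(\tau)=\sup_{l>0}l^{-1}\int_\tau^{\tau+l}\bar\eta$. An exponential density is a mixture of uniform densities on intervals $[0,l]$. Hence $M(t)\le C(\eta(t)+\bar\eta^*(\tau))$ for $T(t)\le\tau<T(t+1)$. The Hardy–Littlewood inequality $\|\bar\eta^*\|_2\le C\|\bar\eta\|_2$ [15] now gives

$$\sum\eta M^2\le C\sum\eta^3<\infty.\tag{16}$$

We have $\sum_{s\ge t}\eta(s)^2e^{-(\Gamma(s)-\Gamma(t))}\le C$ and $M(t+1)\le CM(t)$. So both $f=f_t$ and $f=f_{t+1}$ satisfy

$$0\le f(k)\le C\min(k,M),\qquad |f'(k)|\le C\min(1,M/k).$$

Treating the cases $k'\ge k/2$ and $k'<k/2$ separately, we deduce

$$|f(k')-f(k)|\le C\min(1,M/k)\,|k'-k|.\tag{17}$$

Moreover, $f_t(k)=k\eta^2+e^{-\eta^2-2k\eta}f_{t+1}(k)$, so that

$$f_{t+1}(k)-f_t(k)=-k\eta^2+2k\eta f_{t+1}(k)+O\big(\eta^2\min(k,M)\big).\tag{18}$$

Let $e$ be a unit eigenvector of $K$ with eigenvalue $k$. Lemma 1 gives $\sum\hat b_i|\langle Y_i,e\rangle|\le Ck$. Every real $x$ satisfies $|x|\le1+(\exp x-1-x)$, so by (4),

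$$k|\langle\psi,e\rangle|\le\sum_{i\in I}\hat b_i|\langle Y_i,e\rangle||\psi_i|\le C(k+\Phi).$$

It follows that

$$\min(k,M)\,|\langle\psi,e\rangle|\le C(M+\Phi).\tag{19}$$

The same bound holds with $\psi(t+1)$ in place of $\psi$, because $\Delta\psi$ is bounded.

Let $K'=K(t+1)$. By (8) and Lemma 1, $|(K'-K)e|\le C\eta^2k$. If $e'$ is a unit eigenvector of $K'$ with eigenvalue $k'$, then $(k'-k)\langle e',e\rangle=\langle e',(K'-K)e\rangle$. Thus (17) gives

$$|\langle e',(f(K')-f(K))e\rangle|=|f(k')-f(k)|\,|\langle e',e\rangle|\le C\eta^2\min(k,M).\tag{20}$$

Now put $\chi(t)=f_t(K)\psi$ and write

$$\Delta\chi=[f_{t+1}(K')-f_{t+1}(K)]\psi(t+1)+f_{t+1}(K)\Delta\psi+[f_{t+1}(K)-f_t(K)]\psi .$$

The first term is $O(\eta^2(M+\Phi))$ by (19) and (20). In the second, (4), (6) and (8) give

$$\Delta\psi=-2\eta K\psi+2\eta\Pi_0(g-\mathsf E_tg)+O\big(\eta(\eta+\Phi+\beta)\big).$$

For the third we use (18) and (19). The two terms containing $2\eta Kf_{t+1}(K)\psi$ cancel, leaving

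$$\Delta\chi=-\eta^2K\psi+\mu+O\big(\eta^2(M+\Phi)+\eta M(\Phi+\beta)\big),$$

where the $\mu(t)$ are martingale differences of size $O(\eta M)$.

By (16), $\sum\mu$ converges a.s. The error is summable by (16), Lemmas 4 and 5, and the Cauchy–Schwarz inequality. Finally, $|\chi|\le C|K\psi|\to0$. Hence $\sum\eta^2K\psi$ converges. □

These lemmas yield our main result.

**Theorem 1** Assume A1, (2) and $\sum\eta(t)^3<\infty$. Then for every nonzero initial vector, the sequence $w(t)$ converges almost surely. If no initial coordinate is zero, the limit of $b(t)$ is log-optimal. It then lies in the relative interior of $B_0$ when $\sum\eta^2<\infty$, and in the relative interior of $B_1$ when $\sum\eta^2=\infty$.

**Proof** As explained in §2, we may suppose that no initial coordinate is zero. By (10), for $u\in N$,

$$\mathsf E_t[u^T\Delta Z]+\eta^2v^Tu=2\eta^2\mathsf E[Q_u\xi]+O(\eta^2\Phi+\eta^2\beta+\eta^3).$$

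The sum over $t$ of the right side converges by Lemmas 4–6. The martingale part of $\Delta Z$ is $O(\eta^2)$, so its sum converges too. Let $z(t)$ be $Z(t)$ plus the projection of $\Gamma(t)(v_i)_{i\in I}$ onto $N$. We have shown that $z(t)$ converges a.s. to a finite limit $z(\infty)$.

By (9), $\hat b(t)$ minimizes $\mathcal E_t(p)+\Gamma(t)v^Tp$ over $B_0$, where

$$\mathcal E_t(p)=\sum p_i\log p_i-p^Tz(t).$$

If $\Gamma(\infty)<\infty$, these functions converge uniformly to a strictly convex function, and $\hat b$ tends to its minimizer.

If $\Gamma(\infty)=\infty$, we argue as for the entropic penalty in linear programming [16]. Every limit point of $\hat b$ lies in $B_1$ by Lemma 4. For $p\in B_1$ we have $v^T\hat b\ge v^Tp$, and so $\mathcal E_t(\hat b)\le\mathcal E_t(p)$. Every limit point is therefore the unique minimizer of $\mathcal E_\infty$ on $B_1$.

In both cases the infinite slope of $x\log x$ at 0 puts the minimizer in the relative interior. Since $b-\hat b\to0$, the theorem follows. □

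We turn to the case $\sum\eta^3=\infty$, in which the third-order terms move the portfolio within $B_1$. Here we use the usual nondegeneracy assumption of linear programming.

**A3:** Every log-optimal portfolio holds at least $\dim L$ stocks.

Under A3, the $Y_i$ held by any vertex of $B_0$ form a basis of $L$. A small amount of any stock in $J$ can then be substituted into that vertex. Hence $I=J$ and $L_0=L$, and $K_p$ is uniformly positive definite for $p\in B_0$.

By linear programming duality, there is $\phi\in L$ with $\langle Y_i,\phi\rangle\le v_i$ for $i\in J$ and $\mathsf E\phi=\min_{B_0}v^Tp$. Equality holds on the support of any point of $B_1$, so $\phi$ is unique. Define

$$G(p)=\tfrac32\mathsf EQ_p^2-\mathsf E(\Pi Q_p)^2+\mathsf E[\phi Q_p]-\tfrac23\kappa^Tp,\tag{21}$$

and let $B_2$ be the set of minimizers of $G$ on $B_1$. The quadratic part of $G$ is at least $\frac12\mathsf EQ_p^2$. Thus $G$ is convex, and $B_2$ is a single point whenever $p\mapsto Q_p$ is injective on $B_1$.

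**Theorem 2** Assume A1, A3, (2) and (3). Let $\eta(t)$ be eventually nonincreasing with $\sum\eta(t)^3=\infty$, and let no initial coordinate be zero. Then $\operatorname{dist}(b(t),B_2)\to0$ almost surely.

**Proof** By (4), Lemma 4 and the lower bound on $K$, we have $\psi\to0$. Eventually $\xi=K\psi+O(|\psi|^2)$, so $|\psi|$ is comparable to $|\xi|$.

We write $y\approx y'$ if $y-y'$ is a finite sum of sequences of the following kinds:

- (a) absolutely summable sequences;
- (b) sequences that are $o(\eta^3+\eta^2|\xi|^2)$;
- (c) sequences eventually equal to martingale differences bounded by $C\eta^2$;
- (d) sequences $\eta\,\Delta h$ with $h\to0$.

This relation is preserved under multiplication by a bounded adapted sequence $u$ with $\Delta u=O(\eta^2)$. For kind (d), this follows from $u\eta\Delta h=\eta\Delta(uh)-\eta h(t+1)\Delta u$. Kinds (a), (c) and (d) are $\eta^3$-small: use Lemma 3(i) for (c), and summation by parts with the monotonicity of $\eta$ for (d). Kind (b) is treated below.

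We first find the mean increment of $\psi$. By Lemma 4, $\sum\hat b_i(v_i-\langle Y_i,\phi\rangle)=v^T\hat b-\mathsf E\phi\to0$. The summands are nonnegative, so $K^{-1}\sum\hat b_iv_iY_i\to\phi$. By (5),

$$\Delta\psi=2\eta g+K^{-1}\sum\hat b_i\rho_iY_i+O(\eta^4).$$

Together with (6) and (7), this gives

$$\mathsf E_t\Delta\psi=-2\eta\xi+2\eta\Pi(\xi^2)-\eta^2\phi+o(\eta^2+\eta|\xi|^2)+O(\eta\beta).\tag{22}$$

Next we average the quadratic terms. For a fixed symmetric operator $\Theta$ on $L$, let $\Lambda$ solve $\Lambda K+K\Lambda=K\Theta K$. It is a bounded Lipschitz function of $\hat b$, so $\Delta\Lambda=O(\eta^2)$. Since $K1=1$, we have $2\operatorname{tr}\Lambda(\mathrm{Id}-P)=\operatorname{tr}\Theta(K-P)$. By (6), (8) and (22),

$$\begin{aligned}0\approx\eta\,\Delta\langle\psi,\Lambda\psi\rangle&\approx-4\eta^2\langle\Lambda\psi,K\psi\rangle+4\eta^3\operatorname{tr}\Lambda(\mathrm{Id}-P)\\&\approx-2\eta^2\langle\xi,\Theta\xi\rangle+2\eta^3\operatorname{tr}\Theta(K-P).\end{aligned}\tag{23}$$

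The martingale term here is of kind (c), as one sees by multiplying it by the indicator of $|\psi|\le1$.

Taking $\Theta=\mathrm{Id}$ shows that $(1+o(1))\eta^2|\xi|^2$ equals $O(\eta^3)$ plus an $\eta^3$-small sequence. Hence $\sum_{t=n}^k\eta^2|\xi|^2\le C(1+\sum_{t=n}^k\eta^3)$ for large $n$. So sequences of kind (b) are also $\eta^3$-small.

For a bounded random variable $y$, choose $\Theta$ in (23) so that $\langle\xi,\Theta\xi\rangle=\mathsf E[y\xi^2]$. Then $\operatorname{tr}\Theta(K-P)=\mathsf E[yQ_{\hat b}]$. This gives the first relation below. The second follows from it, (22), and $\eta\Delta\psi\approx0$:

$$\eta^2\mathsf E[y\xi^2]\approx\eta^3\mathsf E[yQ_{\hat b}],\qquad \eta^2\xi\approx\eta^3\big(\Pi Q_{\hat b}-\tfrac12\phi\big).$$

Substituting both into (10), we obtain for every $u\in N$

$$u^T\Delta Z\approx-\eta^2v^Tu-\eta^3u^T\nabla G(\hat b).\tag{24}$$

It remains to apply the usual mirror descent argument to (24). For $j=0,2$ let

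$$R_j(Z)=\max_{p\in B_j}\Big(p^TZ-\sum p_i\log p_i\Big).$$

The maximizer for $j=0$ is $\hat b$; call the other one $\tilde b$. Both are Lipschitz in $Z$, by strong convexity. Thus $u=\hat b-\tilde b\in N$ is bounded and adapted with $\Delta u=O(\eta^2)$, and (24) applies to it. Put

$$y=R_0(Z)-R_2(Z)=\min_{p\in B_2}D(p\|\hat b).$$

Then $\Delta y\le u^T\Delta Z+C\eta^4$. Since $v^Tu\ge0$ and $G$ is convex,

$$\Delta y\le-\eta^3\Big(G(\hat b)-\min_{B_1}G\Big)+e,$$

where $e$ is $\eta^3$-small.

If $y\ge\epsilon$, then $\hat b$ is bounded away from $B_2$, by compactness and the continuity of $D(p\|\cdot)$ at $p$. As $\operatorname{dist}(\hat b,B_1)\to0$, the bracket is then at least some $c>0$ for all large $t$. Lemma 3(ii) gives $y\to0$. Hence $\hat b$, and with it $b$, approaches $B_2$. □

**Remark 1** Take $\eta(t)=(t+1)^{-\alpha}$. For $1/3<\alpha\le1$, Theorem 1 gives convergence in every market satisfying A1. For $0<\alpha\le1/3$, if A3 also holds and $B_2$ is a point, the limit is the same for all these $\alpha$ and all initial vectors without zero coordinates. We have not decided whether nonincreasing rates with $\sum\eta^3=\infty$ give convergence when A3 fails or $B_2$ is not a point.

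## §4. Applications

We apply the preceding results to four stocks and three equally likely trading days. The daily returns, in per cent, are as follows.

| | Day 1 | Day 2 | Day 3 |
|---|---|---|---|
| Stock 1 | 4 | −3 | −1 |
| Stock 2 | 4 | 1 | −5 |
| Stock 3 | −4 | 5 | −1 |
| Stock 4 | −4 | 1 | 3 |

Each $X_i$ has mean 1, and $p^0=(3,1,1,3)/8$ has gain 1 on every day. By Jensen's inequality, $S^*=1$ and $Y=X$. The space $L$ contains all functions of the three days, so $\Pi$ is the identity on them. The space $N$ is spanned by $u=(1,-1,1,-1)$, and

$$B_0=\{p^0+\tau u:|\tau|\le1/8\}.$$

Each endpoint holds three stocks, so A1 and A3 are satisfied. Let $p^1=p^0+u/8=(2,0,1,1)/4$.

Write $\varepsilon=1/100$, and list functions by their values on the three days. Direct calculation gives

$$v=\tfrac13\varepsilon^2(26,42,42,26),\qquad \kappa=\varepsilon^3(12,-20,20,-12),$$

$$Q_{p^0}=\varepsilon^2(16,7,7),\qquad Q_u=\varepsilon^2(0,32,-32),\qquad \phi=10\varepsilon^2+2\varepsilon(0,1,-1).$$

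Since $v^Tu=0$, we have $B_1=B_0$. Further, $\kappa^Tu=64\varepsilon^3$, $\mathsf E[\phi Q_u]=\frac23\kappa^Tu$ and $\mathsf E[Q_{p^0}Q_u]=0$. By (21),

$$G(p^0+\tau u)=G(p^0)+\tfrac12\tau^2\mathsf EQ_u^2,$$

so $B_2=\{p^0\}$. By Theorem 2, the learning rates $k^{-1/3}$, $k=1,2,\dots$, lead a.s. to $p^0$. Inserting very small steps among them is enough to destroy convergence.

**Theorem 3** In this market, fix any initial vector with no zero coordinate. One can insert into the sequence $(k^{-1/3})_{k\ge1}$ deterministic extra steps, whose squares have a finite sum, so that almost surely both $p^0$ and $p^1$ are limit points of $b(t)$. The resulting rates satisfy (2), and they satisfy (3) for every $q>4$.

**Proof** Suppose that finitely many learning rates have been chosen, and that the terms $k^{-1/3}$ with $k\ge k_1$ are still unused. We describe two ways of continuing.

The first uses these terms in order, with nothing inserted. By Theorem 2, it gives $b(t)\to p^0$ a.s.

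The second places a finite run of steps $1/(2kj)$, $j=1,2,\dots,n_k$, before the term $k^{-1/3}$. The squares in this run sum to less than $k^{-2}$. If the run went on forever, Lemma 4 would give $\xi\to0$ a.s. By bounded convergence, we can therefore choose the $n_k$ successively so that the mean of $|\xi|$ at the end of the run is at most $1/k$.

Since $\Delta Z=O(\eta^2)$, the runs make an absolutely summable contribution to $Z$. At the step of size $k^{-1/3}$, formula (10) reads

$$\mathsf E_t[u^T\Delta Z]=\frac{2\kappa^Tu}{3k}+O\big(k^{-2/3}|\xi|+k^{-4/3}\big).$$

The errors are a.s. summable over $k$. The martingale parts are $O(k^{-2/3})$, so their sum converges a.s. As $\kappa^Tu>0$, we get $u^TZ\to+\infty$. By (9) and Lemma 4, the second continuation gives $b(t)\to p^1$ a.s.

Now alternate between the two. In stage $n$, follow the current continuation through at least one new term $k^{-1/3}$, up to a deterministic time at which $b(t)$ is within $1/n$ of its target with probability at least $1-2^{-n}$. Then switch. By the Borel–Cantelli lemma, both targets are a.s. limit points.

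Finally, $\sum_kk^{-(1+q/2)/3}<\infty$ for $q>4$, and the inserted steps are square-summable. □

Thus, with A2 removed, conditions A1, (2) and (3) guarantee the almost sure convergence of Algorithm P if and only if $q\le4$.
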